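# Adaptive Sampling of Lipschitz Black Boxes from Exact Evaluations: The Largest Saving at Fixed Accuracy Is Exponential

Claude

*Autonomous unpublished manuscript*

## Abstract

A bounded black box $s$ satisfies a known growth condition $|s(x)-s(y)|\le\varphi(x,y)$. It is to be approximated in $L^2(\nu)$ from exact evaluations, with a guaranteed root mean squared error. We determine how much a randomized sampling scheme can save by adapting to the observed values.

For $\varphi(x,y)=\|x-y\|_\infty$, uniform or standard Gaussian input in dimension $d$, and any fixed small accuracy, the optimal number of evaluations has order $\log d$ without adaptation, $r(\log d)^{1/r}$ with $r$ batches of equal size, and $\log\log d$ with full adaptation. Deterministic schemes need more than $2^{d-1}$ evaluations.

Up to a constant factor in the accuracy, no growth condition or input law permits a more than exponential saving. If $r$ batches of size $M$ achieve accuracy $\varepsilon\le1/4$, then $O(\varepsilon^{-2}\log(1/\varepsilon)(7M)^r)$ independent samples from $\nu$ achieve accuracy $32\varepsilon$. This follows from an entropy lower bound for adaptive randomized methods that holds for every bounded convex symmetric class. The saving requires evaluations of high precision, and the constants in our method are exponential in a power of $1/\varepsilon$.

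**Keywords:** Black-box surrogate modeling; adaptive sampling; growth condition; metric entropy; information-based complexity

## 1 Introduction

When a simulation model is expensive, the quality of a surrogate depends on where the model is evaluated. Bettels, Knispel & Weber (2026) study this design problem for a black box with a known input law and a known growth condition. They ask for the sampling method with the smallest mean squared error on the tail. They compare crude sampling, semi-adaptive sampling in batches, fully adaptive sampling, and direct optimization of an error bound. In their experiments the randomized adaptive methods are the most robust, and they leave error guarantees for future work.

Behind this comparison lies a basic question. If only a growth condition is known, how many evaluations can each degree of adaptivity save?

Classical results suggest that the answer is none. The admissible black boxes form a convex symmetric class, and on such classes deterministic adaptation is essentially useless. For Lipschitz functions in a fixed dimension, a regular grid already has the optimal rate.

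In high dimension the answer is different, even for the standard Lipschitz class on the cube. With the growth condition $\|x-y\|_\infty$, exact evaluations and a fixed small accuracy, the optimal costs are as follows.

| Sampling scheme | Number of evaluations |
|---|---|
| deterministic, adaptive or not | more than $2^{d-1}$ |
| randomized, non-adaptive | $\asymp\log d$ |
| randomized, $r$ equal batches | $\asymp r(\log d)^{1/r}$ |
| randomized, fully adaptive | $\asymp\log\log d$ |

The last line is exponentially smaller than the metric entropy of the class. This is possible because a Lipschitz function is nearly linear at most scales, so that one evaluation can carry many bits. For the same reason, the usual counting arguments give no lower bound. Our main technical result shows that the useful information can grow at most geometrically from one batch to the next.

The main contributions are as follows:

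(i) For every growth condition and input law, we prove that $r$ batches of size $M$ can handle a metric entropy of at most order $(7M)^r$ at fixed accuracy. Hence adaptation saves at most exponentially over crude sampling, up to a constant factor in the accuracy (Theorem 3.1 and Corollary 3.2).

(ii) For sup-norm growth with uniform or Gaussian input, we construct a scheme whose batch size matches this bound for every $r$, up to a factor depending only on the accuracy. It needs no smoothness or sparsity assumption (Theorem 4.1).

(iii) For Gaussian input, small $\varepsilon$ and $d\to\infty$, we show that the fully adaptive cost is $e^{\Theta(1/\varepsilon^2)}\log\log d$ (Theorems 4.1 and 4.2).

These results concern the information in exact evaluations. Section 4.2 treats the tail-restricted error and explains the role of numerical precision.

### 1.1 Literature

Deterministic recovery is treated by Bakhvalov (1971) and Sukharev (1978), and the first line of the table is classical. Novak (1996) surveys the adaption problem, and Krieg & Ullrich (2026) survey optimal sampling. Castro, Willett & Nowak (2005) show that active sampling does not improve the rate for noisy Hölder regression. For binary labels, entropy governs learning under a fixed law (Benedek & Itai 1991). For deterministic linear information, it gives lower bounds through the inequality of Carl (1981).

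Heinrich (2024) showed that adaptation can help randomized methods for linear problems. The closest work concerns linear measurements of vectors:

- Indyk, Price & Woodruff (2011) locate a dominant coordinate among $K$ with $O(\log\log K)$ adaptive measurements. Our search routine is a version of theirs.
- Price & Woodruff (2013) and Kamath & Price (2019) prove lower bounds for full and limited adaptivity. Their dense Gaussian noise has $\ell_1$ norm of order $\sqrt K$, which would violate the growth condition here.
- Kunsch, Novak & Wnuk (2024) study the $\ell_1$ ball. They prove a non-adaptive lower bound of order $\sqrt{\log K}$, contrast it with an adaptive upper bound of order $\log\log K$, and deduce that non-adaptive randomized methods cannot approximate non-compact operators.

We prove the sharp lower bound under $\ell_1$ noise for every number of batches, and we extend the upper bound from linear functions to all Lipschitz functions.

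Several tools are borrowed. Geometrically decreasing spikes appear in Do Ba et al. (2010), the leverage argument in Cohen et al. (2015), and round elimination in Miltersen et al. (1998). Austin (2016), building on Friedgut (1998), showed that sup-norm Lipschitz functions are close to functions of few coordinates. His theorem already yields the non-adaptive upper bound of order $\log d$. Near-linearity at most scales goes back to Dorronsoro (1985). Recovery of functions that are assumed to have few active variables or directions is studied by DeVore, Petrova & Wojtaszczyk (2011) and, using finite differences, by Fornasier, Schnass & Vybíral (2012).

### 1.2 Outline

Section 2 states the problem. Section 3 gives the universal lower bound, and Section 4 gives the matching sampling method. Section 5 concludes. The longer proofs are in the appendix.

## 2 The Problem of Optimal Data Acquisition

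Let $(S,\mathcal S,\nu)$ be a probability space and let $\varphi:S\times S\to\mathbb R_+$ be a growth condition. The admissible black boxes are

$$\mathcal F=\{s:S\to[-1,1]\text{ measurable}:\ |s(x)-s(y)|\le\varphi(x,y)\text{ for all }x,y\}.$$

Unlike Bettels, Knispel & Weber (2026), we do not require $\varphi$ to be monotone in the Euclidean distance, and we allow arbitrary surrogates.

We write $\|\cdot\|$ for the $L^2(\nu)$ norm, $|\cdot|$ for the Euclidean norm, and $[K]=\{1,\dots,K\}$. The letters $c,C$ denote positive universal constants, which may change from line to line.

**Definition 2.1.** Let $r,M\ge1$. A *scheme with $r$ batches of size $M$* draws a random seed and then evaluates $s$ exactly at $M$ points in each of $r$ rounds. The points of a round depend on the seed and the earlier values. The scheme returns a surrogate $\hat s$, and all these dependencies are measurable. It has *accuracy* $\varepsilon$ if

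$$\mathbb E\|\hat s-s\|^2\le\varepsilon^2\qquad\text{for all }s\in\mathcal F. \tag{1}$$

Let $M_r(\varepsilon)$ be the smallest batch size for which $r$ batches achieve accuracy $\varepsilon$. Thus $M_1(\varepsilon)$ is the non-adaptive cost. The fully adaptive cost is

$$N_{\rm ad}(\varepsilon)=\min\{r:M_r(\varepsilon)=1\},$$

and $N_{\rm det}(\varepsilon)$ is the same quantity for schemes without a seed.

The *metric entropy* $H(\varepsilon)$ is the logarithm of the largest size of a subset of $\mathcal F$ with pairwise distances at least $\varepsilon$. The following baseline is standard.

**Proposition 2.2.** *Crude sampling from $\nu$ with $N\ge\max\{1,4H(\varepsilon)/\varepsilon^2\}$ points achieves accuracy $2\varepsilon$.*

*Proof.* Let $\hat s$ be the least squares fit within a maximal $\varepsilon$-separated set. For $f$ in this set, put $\ell_f=(f-s)^2/4\in[0,1]$, with empirical mean $\bar\ell_f$. Since $\nu(e^{-\ell_f})\le e^{-\nu(\ell_f)/2}$, Jensen's inequality gives

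$$\mathbb E\max_f\big(\nu(\ell_f)/2-\bar\ell_f\big)\le H(\varepsilon)/N.$$

Some $f$ lies within $\varepsilon$ of $s$, so $\mathbb E\bar\ell_{\hat s}\le\varepsilon^2/4$. Therefore $\mathbb E\|\hat s-s\|^2\le2\varepsilon^2+8H(\varepsilon)/N$. □

## 3 Error Analysis for Arbitrary Sampling Schemes

**Theorem 3.1.** *For every growth condition, every input law, every $r\ge1$ and every $\varepsilon\in(0,1/4]$,*

$$H(16\varepsilon)\le C\,\big(7M_r(\varepsilon)\big)^r\log(1/\varepsilon).$$

*The same holds if $\mathcal F$ is any convex symmetric subset of the unit ball of a seminorm, errors are measured in that seminorm, and the scheme may evaluate arbitrary linear functionals.*

*Proof.* See Appendix A.1. □

**Corollary 3.2.** *For every growth condition, every input law, $r\ge1$ and $\varepsilon\in(0,1/4]$, crude sampling achieves accuracy $32\varepsilon$ with*

$$C\varepsilon^{-2}\log(1/\varepsilon)\,\min\big\{(7M_r(\varepsilon))^r,\ 7^{N_{\rm ad}(\varepsilon)}\big\}$$

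*evaluations.*

*Proof.* Combine Theorem 3.1 with Proposition 2.2. □

The second part of the theorem also shows that a bounded non-compact operator between Banach spaces cannot be approximated to arbitrary accuracy by adaptive randomized methods with a finite measurement budget. This extends the conclusion of Kunsch, Novak & Wnuk (2024) to adaptive methods.

The proof of the theorem has three steps.

### Step 1: Reduction to a Single Spike

If $f_1,\dots,f_K\in\mathcal F$ and $\|x\|_1\le2$, then $\frac12\sum_ix_if_i\in\mathcal F$. Each evaluation of this function is a linear measurement of $x$. If the $f_i$ are well separated and $x$ is close to the unit vector $e_j$, an accurate surrogate reveals $j$.

**Proposition 3.3.** *Let $K,M,r\ge1$ and $\eta\in(0,1/2]$. There is a random pair $(j,x)\in[K]\times\mathbb R^K$ with $\|x-e_j\|_1\le\eta$ and the following property. If a scheme with $r$ batches of $M$ linear measurements of $x$ returns $j$ with probability at least $2/3$, then*

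$$\log K\le C(7M)^r\log(1/\eta).$$

*Proof.* See Appendix A.1. □

### Step 2: Masking by Sparse Perturbations

The $\ell_1$ constraint leads us to use sparse noise. The first lemma says that a few random coordinates can imitate most other coordinates in a given batch.

**Lemma 3.4.** *Let $A\in\mathbb R^{M\times K}$ and $G\subseteq[K]$. Let $R\subseteq G$ contain each element independently with probability $\alpha\in(0,1]$. Call $i\in G$ covered if $Ae_i=Az$ for some $z$ supported on $R$ with $|z|\le1$. All elements of $R$ are covered, and the expected number of uncovered elements is at most $2M/\alpha$.*

The second lemma controls the first batch without a logarithmic loss. Here $I$ denotes mutual information.

**Lemma 3.5.** *Let $b_1,\dots,b_K$ lie in the unit ball of a Euclidean space of dimension at most $M$. Let $j_0,j_1,\dots$ be independent and uniform on $[K]$, and let $\Gamma$ be an independent standard normal vector. For $\lambda\in(0,1/2]$ and every $\rho>0$,*

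$$I\Big(j_0\,;\ \sum_{\ell\ge0}\lambda^\ell b_{j_\ell}+\rho\Gamma\Big)\le M\log(1/\lambda).$$

*Proofs.* See Appendix A.1. □

### Step 3: Elimination of Batches

We add one layer of sparse Gaussian noise for each batch. Later layers are denser and much smaller. A slight shift of one layer makes the exact answers of its batch computable from a short message, while all later measurements remain linear.

If the earlier messages have total length $L$, the next one needs length of order $ML$. After $r$ eliminations no measurement remains, and messages of total length of order $(7M)^r$ must identify $j$.

## 4 An Optimal Sampling Method for Sup-Norm Growth

In this section $\varphi(x,y)=\|x-y\|_\infty$.

**Theorem 4.1.** *Let $\nu$ be uniform on $[0,1]^d$ or standard Gaussian on $\mathbb R^d$. For $d\ge16$, $r\ge1$ and $\varepsilon\in(0,1/40]$,*

$$c(\log d)^{1/r}\le M_r(\varepsilon)\le e^{C/\varepsilon^2}(\log d)^{1/r}+e^{C/\varepsilon^4},$$

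$$c\log\log d\le N_{\rm ad}(\varepsilon)\le e^{C/\varepsilon^2}\log\log d+e^{C/\varepsilon^4},$$

*whereas $N_{\rm det}(\varepsilon)>2^{d-1}$.*

For Gaussian input, the exponential coefficient is necessary.

**Theorem 4.2.** *Let $\nu$ be standard Gaussian. There is $\varepsilon_0>0$ such that, for $\varepsilon\in(0,\varepsilon_0]$, $r\ge1$ and all $d\ge d_0(\varepsilon,r)$,*

$$M_r(\varepsilon)\ge r^{-1}e^{c/\varepsilon^2}(\log d)^{1/r},\qquad N_{\rm ad}(\varepsilon)\ge e^{c/\varepsilon^2}\log\log d.$$

*Proofs.* See Appendix A.3. □

### 4.1 The Method

Let $\Phi$ be the standard normal distribution function, applied coordinatewise. If $s$ is admissible on the cube, then $s\circ\Phi$ is admissible on $\mathbb R^d$. Every Gaussian scheme therefore gives a scheme on the cube with the same cost and accuracy. It suffices to construct the Gaussian scheme.

The growth condition implies $\sum_i|\partial_is|\le1$ almost everywhere. Let $\mathbb E_i$ integrate out coordinate $i$, and put

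$$q=\lceil4/\varepsilon^2\rceil,\qquad\tau=(3^{q+1}q)^{-2},\qquad J=\{i:\|s-\mathbb E_is\|_{L^1(\nu)}>\tau\}.$$

We need the following form of the Friedgut–Austin theorem.

**Lemma 4.3.** *We have $|J|\le2/\tau$. The squared distance from $s$ to the polynomials of degree at most $q$ in the variables $J$ is at most $2/q$.*

To find $J$, we measure gradients by finite differences. No single step size works for all Lipschitz functions, but a random one does. Let $s_h(x)=\mathbb E\,s(x+hU)$ with $U$ uniform on $[-1,1]^d$, and define

$$T_h^vs(x)=\frac{s(x+hv)-s(x)}h-\langle\nabla s_h(x),v\rangle.$$

**Lemma 4.4.** *For every $s\in\mathcal F$ and $v\in[-1,1]^d$,*

$$\sum_{h\in\{1/2,1/4,\dots\}}\|T_h^vs\|^2\le Cd^3.$$

With a sufficiently large universal constant $C_0$, set

$$\theta=\tau/8,\qquad n=\lceil(\log d)^{1/r}\rceil,\qquad P=\lceil C_0d^7\theta^{-3}\rceil,$$

$$B_1=\lceil192/\theta\rceil,\qquad B_{t+1}=B_t^{\,n+1}.$$

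**Algorithm 1** (search for one influential coordinate)

1. Draw $X\sim\nu$, and draw $h$ uniformly from $\{2^{-P-1},\dots,2^{-2P}\}$. Write $y(v)=(s(X+hv)-s(X))/h$.
2. Put each coordinate into a candidate set $\mathcal C$ independently with probability $B_1^{-2}$.
3. For $t=1,2,\dots$, as long as $B_t<d$:
   - Draw label vectors $a^1,\dots,a^{2n}$ independently and uniformly from $\{0,\dots,B_t-1\}^d$.
   - In one batch, evaluate $y_0=y(\mathbb 1_{\mathcal C})$ and $y_m=y(\mathbb 1_{\mathcal C}\,a^m/B_t)$ for $1\le m\le2n$.
   - Keep in $\mathcal C$ the coordinates $l$ with $|a_l^m-B_ty_m/y_0|<1/2$ for all $m$. Keep none if $y_0=0$.
4. If $\mathcal C$ has exactly one element, return it.

Each pass removes most of the interfering coordinates, which allows longer labels in the next pass. Since $B_{r+1}=B_1^{(n+1)^r}\ge d$, the algorithm uses at most $r$ batches of $2n+2$ evaluations.

**Lemma 4.5.** *Algorithm 1 returns any given $i\in J$ with probability at least $c\tau^3$.*

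*Proofs of Lemmas 4.3–4.5.* See Appendix A.2. □

The full scheme runs $W=\lceil C\tau^{-3}\log(2q/\tau)\rceil$ independent searches in parallel and collects their outputs in a set $\hat J$. Its first batch also contains $N_0=q(W+1)^q$ independent points $Z_1,\dots,Z_{N_0}\sim\nu$. With the orthonormal Hermite polynomials $\mathrm{He}_\alpha$, the surrogate is

$$\hat s=\sum_{\|\alpha\|_1\le q,\ \operatorname{supp}\alpha\subseteq\hat J}\Big(\frac1{N_0}\sum_{l=1}^{N_0}s(Z_l)\mathrm{He}_\alpha(Z_l)\Big)\mathrm{He}_\alpha. \tag{2}$$

### 4.2 Specific Implementation Issues

**Remark 4.6 (tail-restricted error).** The upper bounds also hold for the smaller criterion $\int_{\{s\ge\gamma\}}(\hat s-s)^2\,d\nu$. The lower bounds of Theorem 4.1 persist even when the tail is rare and its location is known.

To see this, let $s$ be admissible on $[0,1]^d$ and let $p\in(0,1)$. Then

$$s^*(z_0,z)=\min\{z_0-(1-p),\ p(1+s(z))/4\}$$

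is admissible on $[0,1]^{d+1}$. Its tail $\{s^*\ge0\}=\{z_0\ge1-p\}$ has probability $p$, and $s^*=p(1+s)/4$ for $z_0\ge1-p/2$. Averaging over these $z_0$ turns tail accuracy $\varepsilon$ for $s^*$ into accuracy $\sqrt{32}\,p^{-3/2}\varepsilon$ for $s$. The lower bounds therefore apply whenever $\varepsilon\le p^{3/2}/250$.

**Remark 4.7 ($k$-nearest neighbor surrogates).** On the cube, one further batch allows (2) to be replaced by ordinary $k$-nearest neighbor regression on that batch. Freeze the coordinates outside $\hat J$ at a random point. In the coordinates $\hat J$, use a grid of mesh $\varepsilon$ and repeat each point $k$ times.

Euclidean neighbors then depend only on the coordinates in $\hat J$. Freezing contributes mean squared error $2\,\mathbb E\|s-\mathbb E[s\mid z_{\hat J}]\|^2$, which is at most $6/q$ by the bias bound in Appendix A.3. The accuracy is thus at most $3\varepsilon$, and the size of the extra batch is bounded independently of $d$.

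**Remark 4.8 (precision).** Algorithm 1 uses steps as small as $2^{-2P}$, where $P$ is polynomial in $d$ at fixed accuracy. Some growth in precision is unavoidable. If an evaluation returns only $b$ bits, a scheme with $N$ evaluations has at most $2^{bN}$ outputs per seed. The reduction in Step 1 then gives $N\ge(H(16\varepsilon)-1)/b$.

## 5 Conclusion

With exact evaluations and at fixed accuracy, adaptation under a growth condition can reduce the cost exponentially. Up to a constant factor in the accuracy, it cannot do more. The sup-norm Lipschitz class attains the extreme for every number of batches.

Three questions remain open. We do not characterize where the adaptive cost of a given pair $(\varphi,\nu)$ lies between $\log H$ and $H$. We do not know whether the additive term $e^{C/\varepsilon^4}$ is needed. The exact trade-off between precision and the number of evaluations is also undetermined.

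## A Proofs

### A.1 Proofs of Section 3

**Proof of Lemma 3.4.** Elements of $R$ are covered by $z=e_i$. For $R'\subseteq[K]$, let $\Pi_{R'}$ be the orthogonal projection of $\mathbb R^{R'}$ onto the row space of $A$ restricted to the columns $R'$. Its diagonal entries $\ell_i(R')$ sum to at most $M$.

Suppose that $i\notin R$ and $\ell:=\ell_i(R\cup\{i\})\le1/2$. The vector $y=e_i-\Pi_{R\cup\{i\}}e_i$ satisfies $Ay=0$ and $y_i=|y|^2=1-\ell$. Hence $z=e_i-y/y_i$ is supported on $R$, with $Az=Ae_i$ and $|z|^2=\ell/(1-\ell)\le1$. So $i$ is covered.

The set $R\cup\{i\}$ is independent of the event $\{i\in R\}$. The expected number of uncovered elements is therefore at most

$$\sum_{i\in G}\mathbb P\big(\ell_i(R\cup\{i\})>\tfrac12\big)=\frac1\alpha\sum_{i\in G}\mathbb P\big(i\in R,\ \ell_i(R)>\tfrac12\big)\le\frac{2M}\alpha.\qquad\square$$

**Proof of Lemma 3.5.** Put $Y=\sum_{\ell\ge0}\lambda^\ell b_{j_\ell}$, so that $|Y|\le2$. By data processing, $\iota(\rho)=I(j_0;Y+\rho\Gamma)$ is nonincreasing in $\rho$. The chain rule and the self-similarity of $Y$ give

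$$I(j_0,\dots,j_{n-1};\,Y+\rho\lambda^n\Gamma)=\sum_{\ell=0}^{n-1}\iota(\rho\lambda^{n-\ell})\ge n\,\iota(\rho).$$

The Gaussian channel bound shows that the left side is at most $\frac M2\log(1+4\rho^{-2}\lambda^{-2n})$. Divide by $n$ and let $n\to\infty$. □

**Proof of Proposition 3.3.**

*1.) The random input.* Put $\lambda=\eta/4$, $\delta_t=2^{-t}/100$ and $\rho_0=\lambda/100$. For $t\ge1$ define recursively

$$m_t=\frac{1000M^2D_t}{\delta_t},\qquad\sigma_t=\frac{\rho_{t-1}}{m_t},\qquad\rho_t=\delta_t\sigma_t,$$

where

$$D_1=1,\qquad D_2=\exp\Big(\frac{M\log(1/\lambda)+1}{\delta_2}\Big),\qquad D_t=\frac1{\delta_t}\prod_{i=1}^{t-1}\Big(\frac5{\rho_i}\Big)^M\quad(t\ge3).$$

Take the following independent objects:

- uniform indices $j=j_0,j_1,j_2,\dots$ in $[K]$;
- sets $R_t\subseteq[K]$ containing each index independently with probability $\min\{1,m_t/K\}$;
- standard normal vectors $g_t\in\mathbb R^K$.

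Define

$$u=\sum_{\ell=1}^{99M}\lambda^\ell e_{j_\ell},\qquad w_t=\sigma_t\mathbb 1_{R_t}g_t,\qquad w_{>t}=w_{t+1}+\dots+w_r.$$

Since $\mathbb E\|w_t\|_1\le\rho_{t-1}$ and $\rho_t\le\rho_{t-1}/2$,

$$\mathbb E\|w_{>t}\|_1\le2\rho_t\qquad(t\ge0). \tag{3}$$

Let $x_1=e_j+u+w_{>0}$. We have $\|u\|_1\le\eta/2$, so (3) and Markov's inequality give $\|x_1-e_j\|_1\le\eta$ with probability at least $0.99$. Put $x=x_1$ on this event and $x=e_j$ otherwise. Fix a scheme that succeeds on $x$ with probability at least $2/3$, extended arbitrarily to all sequences of answers.

*2.) Schemes with advice.* Put $v_1=v_2=e_j+u$, and $v_t=e_j$ for $t\ge3$. For $t=1,\dots,r+1$ we construct a random variable $Z_t$, the *advice*, with two properties:

- It determines a set $G_t\subseteq[K]$ and a deterministic scheme $\mathcal A_t$ with $r-t+1$ batches.
- The pair $(Z_t,(j_\ell)_{\ell\ge0})$ is independent of $(R_i,g_i)_{i\ge t}$.

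Write

$$x_t=v_t+\mathbb 1_{G_t}w_{>t-1},\qquad p_t=\mathbb P\big(j\in G_t,\ \mathcal A_t(x_t)=j\big).$$

To start, let $Z_1$ be the seed, $G_1=[K]$, and $\mathcal A_1$ the given scheme. Then $p_1\ge2/3-0.01$.

*3.) Eliminating batch $t$.* Let $A$ be the first measurement matrix of $\mathcal A_t$. Put $R=R_t\cap G_t$, and let $G_{t+1}$ be the set of covered elements of $G_t$ in the sense of Lemma 3.4.

Let $A_R$ be $A$ with the columns outside $R$ set to zero. Let $V\subseteq\mathbb R^R$ be its row space, and put $B=A_R^+A$, where $A_R^+$ is the pseudoinverse. Then $\dim V\le M$ and $B$ maps into $V$. The pseudoinverse selects the solution of least norm, so

$$ABy=Ay\quad\text{and}\quad|By|\le\|y\|_1\qquad\text{whenever }\operatorname{supp}y\subseteq G_{t+1}. \tag{4}$$

Choose a $\rho_t$-net of the ball of radius 2 in $V$ with at most $(5/\rho_t)^M$ points. For $t\ge2$, let the *message* $Q_t$ be a net point nearest to $Be_j$. For $t=1$, let $Q_1$ be a net point nearest to

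$$Y=\sum_{\ell\ge0}\lambda^\ell\,\mathbb 1_{\{j_\ell\in G_2\}}Be_{j_\ell}+\rho_1M^{-1/2}\Gamma,$$

where $\Gamma$ is the projection onto $V$ of a fresh standard normal vector.

Let $w'$ be a fresh independent copy of $w_{>t}$, and put

$$z=v_t-v_{t+1}+\mathbb 1_{G_t\setminus G_{t+1}}w',$$

$$x'=x_{t+1}+z+\sigma_t\mathbb 1_Rg_t,\qquad\tilde x=x'+Q_t-Bx_{t+1}.$$

The coordinates of $w_{>t}$ are independent. Hence, given $Z_t$, $R_t$ and $(j_\ell)$, the vector $x'$ has the same law as $x_t$.

Let $Z_{t+1}=(Z_t,R_t,g_t,w',Q_t)$, with $u$ appended when $t=2$. This advice has the required independence, and it determines $G_{t+1}$, $B$ and $z$.

Let $E_t$ be the event that $v_{t+1}$ is supported on $G_{t+1}$. On $E_t$, equation (4) gives

$$A\tilde x=A\big(z+\sigma_t\mathbb 1_Rg_t+Q_t\big),$$

and the right side is known from the advice. Any further linear measurement of $\tilde x$ equals one linear measurement of $x_{t+1}$ plus a known constant.

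Define $\mathcal A_{t+1}$ to simulate $\mathcal A_t$ using these formulas. It needs one batch fewer, and $\mathcal A_{t+1}(x_{t+1})=\mathcal A_t(\tilde x)$ on $E_t$.

*4.) The advice says little about $j$.* Let $\pi_t(i)=\mathbb P(j=i\mid Z_t)$. We claim that

$$\mathbb P\big(\pi_t(j)>D_t/K\big)\le\delta_t\qquad(1\le t\le r+1). \tag{5}$$

For $t=1$ the posterior is uniform.

For $t=2$, condition on the components of $Z_2$ other than $Q_1$. They are independent of $(j_\ell)$, and given them $Q_1$ is a function of $Y$. Lemma 3.5 yields

$$\mathbb E\log(K\pi_2(j))=I(j;Z_2)\le M\log(1/\lambda).$$

The negative part of $\log(K\pi_2(j))$ has mean at most 1. Markov's inequality for the positive part gives (5).

For $t\ge3$, let $\Omega$ collect all the underlying independent random objects except $j$. The advice is a function of $\Omega$ and $(Q_1,\dots,Q_{t-1})$. Given $\Omega$, this sequence of messages takes at most $\delta_tD_t$ values. Thus every guess of $j$ from the advice succeeds with probability at most $\delta_tD_t/K$. A guess drawn from $\pi_t$ succeeds with probability $\mathbb E\pi_t(j)$. Markov's inequality again gives (5).

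*5.) The loss in one step.* Given $Z_t$, the set $R_t$ is independent of $j$. By Lemma 3.4, the conditional mean of $|G_t\setminus G_{t+1}|$ is at most $2MK/m_t$. For $t\ge2$, (5) therefore implies

$$\mathbb P(j\in G_t,\ E_t^c)\le\delta_t+2MD_t/m_t\le2\delta_t.$$

For $t=1$, a union bound over $j_0,\dots,j_{99M}$ gives $\mathbb P(E_1^c)\le200M^2/m_1\le\delta_1$.

On $E_t$ with $t\ge2$ we have $|Q_t-Bv_{t+1}|\le\rho_t$. For $t=1$, note that

$$\sum_{\ell>99M}\lambda^\ell\le2\lambda\,8^{-99M}\le\frac{\lambda}{4\cdot10^9M^2}=\rho_1.$$

Hence $\mathbb E[|Y-Bv_2|;E_1]\le2\rho_1$. On $E_1$ we also have $|Bv_2|\le2$, so $|Q_1-Bv_2|\le2|Y-Bv_2|+\rho_1$. Together with (3) and (4), this gives for every $t$

$$\mathbb E\big[|Q_t-Bx_{t+1}|;\,E_t\big]\le7\rho_t.$$

Now condition on all underlying random objects except $g_t$. This fixes $\mathcal A_t$, $j$, $E_t$ and the shift $Q_t-Bx_{t+1}\in\mathbb R^R$. The conditional laws of $x'$ and $\tilde x$ are Gaussian with covariance $\sigma_t^2$ times the identity on $\mathbb R^R$, and they differ by this shift. Their total variation distance is at most $|Q_t-Bx_{t+1}|/\sigma_t$. Consequently,

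$$p_{t+1}\ge\mathbb P\big(E_t,\ \mathcal A_t(\tilde x)=j\big)\ge\mathbb P\big(E_t,\ \mathcal A_t(x_t)=j\big)-7\delta_t\ge p_t-9\delta_t.$$

*6.) Conclusion.* Summing the losses gives $p_{r+1}\ge2/3-0.1$. The output of $\mathcal A_{r+1}$ is a function of the advice alone, so (5) gives $p_{r+1}\le\delta_{r+1}+D_{r+1}/K$. Therefore $K\le2D_{r+1}$, which proves the claim for $r=1$.

For $r\ge2$, put $L_t=\log(1/\rho_t)$ and $\Sigma_t=L_1+\dots+L_t$. Then

$$L_t=L_{t-1}+\log D_t+\log(1000M^2/\delta_t^2).$$

In particular, $\Sigma_2\le CM\log(1/\eta)$. For $t\ge3$, the last term is at most $2L_{t-1}$, and

$$\log D_t\le L_{t-1}+2M\Sigma_{t-1}\le3M\Sigma_{t-1}.$$

Thus $\Sigma_t\le7M\Sigma_{t-1}$, and $\log D_{r+1}\le3M\Sigma_r\le C(7M)^r\log(1/\eta)$. □

**Proof of Theorem 3.1.** Let $f_1,\dots,f_K\in\mathcal F$ be $16\varepsilon$-separated. Take $(j,x)$ from Proposition 3.3 with $\eta=2\varepsilon$ and $M=M_r(\varepsilon)$. By convexity and symmetry, $s=\frac12\sum_ix_if_i$ belongs to $\mathcal F$. Moreover, $\|s-f_j/2\|\le\varepsilon$.

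A scheme of accuracy $\varepsilon$ satisfies $\|\hat s-s\|\le2\varepsilon$ with probability at least $3/4$. On this event $f_j/2$ is the unique point nearest to $\hat s$ among the $8\varepsilon$-separated points $f_i/2$. Every evaluation is linear in $x$, so Proposition 3.3 bounds $\log K$ as claimed. The argument uses only the hypotheses of the general statement. □

### A.2 Proofs of Section 4.1

**Proof of Lemma 4.3.** We use two standard facts about the Gaussian measure.

- In one dimension, $\mathbb E|f-\mathbb Ef|\le2\,\mathbb E|f'|$ (Pisier 1986).
- Polynomials of degree at most $q$ satisfy $\|f\|_{L^4}\le3^{q/2}\|f\|_{L^2}$ (O'Donnell 2014). By duality, the projection $\Pi_q$ onto them satisfies $\|\Pi_qf\|_{L^2}\le3^{q/2}\|f\|_{L^{4/3}}$.

Put $I_i=\|s-\mathbb E_is\|_{L^1}$. The first fact gives $\sum_iI_i\le2$, and hence $|J|\le2/\tau$.

Let $c_\alpha$ be the Hermite coefficients of $s$. Since $\sum_\alpha\|\alpha\|_1c_\alpha^2=\mathbb E|\nabla s|^2\le1$, the degrees above $q$ contribute at most $1/q$.

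As $|s-\mathbb E_is|\le2$, the terms of degree at most $q$ that involve a variable outside $J$ contribute at most

$$\sum_{i\notin J}\|\Pi_q(s-\mathbb E_is)\|^2\le3^q\sum_{i\notin J}\sqrt2\,I_i^{3/2}\le3^{q+1}\sqrt\tau=\frac1q.\qquad\square$$

**Proof of Lemma 4.4.** In this proof $\|\cdot\|_2$ is the $L^2$ norm for Lebesgue measure. The operator $T_h^v$ has Fourier multiplier

$$m_h(\xi)=\frac{e^{ih\langle\xi,v\rangle}-1}h-i\langle\xi,v\rangle\chi(h\xi),\qquad\chi(\xi)=\prod_l\frac{\sin\xi_l}{\xi_l}.$$

We have $|1-\chi(\xi)|\le|\xi|$, $|\chi(\xi)|\le\sqrt d/|\xi|$ and $|v|\le\sqrt d$. It follows that

$$|m_h(\xi)|\le3d\,|\xi|\min\{h|\xi|,\,(h|\xi|)^{-1}\}.$$

Summing over dyadic $h$ and using Plancherel's theorem, we obtain

$$\sum_h\|T_h^vf\|_2^2\le24d^2\|\nabla f\|_2^2\qquad\text{for }f\in H^1(\mathbb R^d). \tag{6}$$

Let $\psi$ be the square root of the Gaussian density. From $\nabla\psi(x)=-x\psi(x)/2$ we get

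$$\|\nabla\psi\|_2=\sqrt d/2,\qquad\|\nabla(\psi s)\|_2\le C\sqrt d,\qquad\|\nabla(s\,\partial_v\psi)\|_2\le Cd.$$

Almost everywhere, $T_h^vf(x)=\int\partial_vf(x+y)\,\kappa_h(dy)$. Here $\kappa_h$ is the uniform law on the segment $[0,hv]$ minus the uniform law on $[-h,h]^d$. Ther$$\big(\psi T_h^vs-T_h^v(\psi s)\big)(x)=\int\big(\psi(x)-\psi(x+y)\big)\partial_vs(x+y)\,\kappa_h(dy)-\int(s\,\partial_v\psi)(x+y)\,\kappa_h(dy).$$

We have $|\partial_vs|\le1$. The measure $\kappa_h$ has total mass zero and total variation at most 2, and $|y|\le h\sqrt d$ on its support. The inequality $\|f(\cdot+y)-f\|_2\le|y|\,\|\nabla f\|_2$ thus bounds the norm of the right side by $Chd^{3/2}$. Since $\|T_h^vs\|=\|\psi T_h^vs\|_2$, the claim follows from (6) with $f=\psi s$. □

**Proof of Lemma 4.5.** Let $g=\nabla s_h(X)$, so that $\|g\|_1\le1$. Since $|s_h-s|\le h\le\tau/4$, we have $\|s_h-\mathbb E_is_h\|_{L^1}\ge\tau/2$. The first Gaussian fact above gives $\mathbb E|g_i|\ge\tau/4=2\theta$. As $|g_i|\le1$,

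$$\mathbb P(|g_i|\ge\theta)\ge\theta.$$

Condition on $i$ being an initial candidate, which has probability $B_1^{-2}$. Let $\mathcal C_t^*$ be the set of initial candidates whose labels agree with those of $i$ in all passes before $t$. Each $l\ne i$ belongs to $\mathcal C_t^*$ with probability $B_t^{-2}$.

Call the directions of pass $t$ formed from $\mathcal C_t^*$ *ideal*. They and the sets $\mathcal C_t^*$ are independent of $(X,h)$. Let $r'$ be the number of passes, which is deterministic. Consider three events:

(a) $\sum_{l\in\mathcal C_t^*\setminus\{i\}}|g_l|\le\theta/(12B_t)$ for every $t\le r'$.

(b) $\mathcal C_{r'+1}^*=\{i\}$.

(c) $|T_h^vs(X)|\le\theta/(12d)$ for every ideal direction $v$.

Given $(X,h)$, event (a) fails with probability at most $\sum_t12/(\theta B_t)\le1/8$. Event (b) fails with probability at most $d/B_{r'+1}^2\le1/8$. There are at most $3d^2$ ideal directions. By Lemma 4.4 and Chebyshev's inequality, (c) fails with probability at most

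$$3d^2\cdot\frac{Cd^3}P\cdot\frac{144d^2}{\theta^2}\le\frac\theta4$$

when $C_0$ is large enough. Hence (a), (b), (c) and $|g_i|\ge\theta$ hold together with probability at least $\theta/2$.

On this event, suppose that $\mathcal C=\mathcal C_t^*$ before pass $t$. Since $B_t<d$, the measurements $y_0$ and $y_m$ differ from $g_i$ and $g_ia_i^m/B_t$ by at most $\zeta=\theta/(6B_t)$. Thus

$$\Big|\frac{B_ty_m}{y_0}-a_i^m\Big|\le\frac{2B_t\zeta}{\theta-\zeta}\le\frac25,$$

and the pass leaves exactly $\mathcal C_{t+1}^*$. By induction the algorithm returns $i$. The total probability is at least $\theta/(2B_1^2)\ge c\tau^3$. □

### A.3 Proofs of Theorems 4.1 and 4.2

**Proof of Theorem 4.1.** By the reduction at the start of Section 4.1, it suffices to prove the upper bounds for Gaussian input and the lower bounds on the cube.

*Upper bounds.* Lemmas 4.3 and 4.5 give

$$\mathbb P(J\not\subseteq\hat J)\le(2/\tau)e^{-c\tau^3W}\le1/q.$$

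Given $\hat J$, the squared bias of (2) is at most $2/q$ if $J\subseteq\hat J$, and at most 1 otherwise. Its mean is therefore at most $3/q$.

The sum in (2) has at most $(W+1)^q$ terms. Each coefficient has variance at most $1/N_0$, because $|s|\le1$ and the regression sample is independent of $\hat J$. Hence

$$\mathbb E\|\hat s-s\|^2\le4/q\le\varepsilon^2.$$

We have $W\le e^{C/\varepsilon^2}$ and $N_0\le e^{C/\varepsilon^4}$. The batch size is at most $W(2n+2)+N_0$, which proves the bound on $M_r$. For $r=\lceil\log\log d\rceil$ we have $n\le3$, and at most $8Wr+N_0$ evaluations are made in total. This proves the bound on $N_{\rm ad}$.

*Randomized lower bounds.* The coordinate functions on the cube have pairwise distance $1/\sqrt6>16/40$, so $H(16/40)\ge\log d$. Theorem 3.1 at accuracy $1/40$ gives

$$\log d\le C(7M_r(\varepsilon))^r\qquad\text{and}\qquad\log d\le C\,7^{N_{\rm ad}(\varepsilon)}.$$

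Both lower bounds follow, since $N_{\rm ad}(\varepsilon)\ge1$.

*Deterministic lower bound.* Suppose that a deterministic scheme evaluates the zero function at $N\le2^{d-1}$ points. Let $f$ be the sup-norm distance to these points. The admissible functions $f$ and $-f$ produce the same output, so the error for one of them is at least $\|f\|$. The set $\{f<1/4\}$ has volume at most $N2^{-d}\le1/2$. Hence $\|f\|\ge1/(4\sqrt2)>\varepsilon$. □

**Proof of Theorem 4.2.** We embed many independent spike problems in disjoint regions. Let $m=\lceil e^{c_1/\varepsilon^2}\rceil$ with a small universal $c_1>0$. Assume that $d\ge2m$, and put $K=d-m$. For $a\in[m]$ and $i\in[K]$, define

$$\chi_a(z)=\min\Big\{1,\big(z_a-\max_{b\in[m]\setminus\{a\}}z_b\big)_+\Big\},\qquad f_i(z)=\max\{-1,\min\{1,z_{m+i}\}\}.$$

The sets $\{\chi_a>0\}$ are disjoint. For vectors $x^a\in\mathbb R^K$ with $\|x^a\|_1\le2$, consider

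$$s=\frac16\sum_{a=1}^m\chi_a\sum_{i=1}^Kx_i^af_i.$$

Each of the $m$ terms is 1-Lipschitz in the sup norm, and at most one is nonzero at any point. By subdividing line segments, the sum is also 1-Lipschitz. Thus $s\in\mathcal F$.

The functions $\chi_af_i$ are orthogonal. To bound their norms, choose $u$ with $1-\Phi(u)=1/m$ and put $w=(2\log m)^{-1/2}$. Then $0\le u\le1/w$ and $w\le1$. The normal hazard rate on $[u,u+w]$ is at most $u+2$, so $1-\Phi(u+w)\ge c/m$. It follows that

$$\nu(\chi_a\ge w)\ge\frac cm\Big(1-\frac1m\Big)^{m-1}\qquad\text{and}\qquad\|\chi_af_i\|^2\ge\frac c{m\log m}.$$

Projecting a surrogate of accuracy $\varepsilon$ onto these functions gives estimates $\hat x^a$ with

$$\frac1m\sum_a\mathbb E|\hat x^a-x^a|^2\le C\varepsilon^2\log m\le\frac1{96}, \tag{7}$$

provided that $c_1$ and $\varepsilon_0$ are small enough.

Suppose the scheme uses $r$ batches of size $M$, and put $M'=\lceil6rM/m\rceil$. Let $(j,x)$ be the input of Proposition 3.3 for the parameters $K$, $M'$, $r$ and $\eta=1/4$. Choose $a$ uniformly, set $x^a=x$, and generate the other vectors independently from the law of $x$. Then $a$ is independent of the family $(x^b)_{b\in[m]}$ and of the run of the scheme.

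An evaluation at $z$ requires one linear measurement of $x$ if $\chi_a(z)>0$, and none otherwise. The expected number of measurements is at most $rM/m$, so it exceeds $M'$ with probability at most $1/6$. In that case we abort.

By (7), $|\hat x^a-x|<1/4$ with probability at least $5/6$, and then $j$ is the largest coordinate of $\hat x^a$. We have solved the spike problem with probability at least $2/3$, so

$$\log K\le C(7M')^r.$$

For large $d$ this gives $M\ge c\,r^{-1}m(\log d)^{1/r}$.

For a fully adaptive scheme with $N$ evaluations, use instead the input of Proposition 3.3 for $\lceil6N/m\rceil$ batches of size one. The same simulation gives $\log K\le C\,7^{\lceil6N/m\rceil}$, and hence $N\ge c\,m\log\log d$ for large $d$. Decreasing $c$ and $\varepsilon_0$ absorbs the constant factors into $e^{c/\varepsilon^2}$. □
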